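# STEIN'S PARADOX FROM UNKNOWN VARIANCES: THE CRITICAL NUMBER OF INDEPENDENT HIERARCHICAL BAYES PROBLEMS

Claude

*Autonomous unpublished manuscript*

Suppose that $X\sim N_p(\theta,\sigma^2I_p)$ and $W\sim\sigma^2\chi^2_m$ are independent, $p\ge2$, and $\theta$ is estimated under normalized squared error. Give $\sigma$ the prior $d\sigma/\sigma$. Give $\theta/\sigma$ a proper normal scale mixture whose mixing density is asymptotic to a multiple of $\nu^{-a-2}$, where $-1<a<m/2-1$. We ask in how many independent problems, each with its own variance, such generalized Bayes estimators can be used before their combination becomes inadmissible. To each problem we attach an index $\omega\in[0,1)$, the largest value of an explicit harmonic measure at the complex zeros of the marginal density. The combination is admissible if the indices sum to less than 2, and inadmissible if they sum to more than 2. The case of equality is left open. Thus two such problems never show a Stein effect, while three copies with a fixed prior do once $m$ is large. Every critical number from 2 upward occurs in the Maruyama–Strawderman family. One of the minimax estimators plotted by Brown and Han is admissible in 48 independent problems and inadmissible in 49.

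*AMS subject classifications:* 62C15, 62C10, 30C85.

*Keywords and phrases:* admissibility, unknown variance, generalized Bayes estimator, Stein effect, Blyth's method, harmonic measure.

## 1. Introduction.

Brown & Han propose admissibility as a test for hierarchical priors on a normal mean when the variance is unknown. A prior that passes the test is meant for repeated use, for example in many unrelated regressions. Stein (1956) showed that admissibility need not survive repetition: a flat prior on a normal mean can be used in two independent problems, but not in three.

We ask the corresponding question about the prior on the variance. Brown & Han identify its impropriety as one of the two new difficulties in their problem, and they introduce a cutoff $l_j$ to remove it. Yet no derivative of $l_j$ appears in their bounds, whereas the gradient of the cutoff on the mean produces their growth condition. What does it really cost to cut off the prior on the variance? Does the flat prior on $\log\sigma$ count as a dimension in Stein's paradox?

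To isolate this question we take the conditional prior on the mean to be proper. If the variances were known, any number of the resulting estimators would together be proper Bayes, and hence admissible. We show that, for mixing densities with the power tail in Condition 1 below, an unknown variance counts as a fraction $\omega$ of a dimension, and we compute that fraction.

### 1.1. *Background.*

For known variance, Brown (1971) related admissibility to the recurrence of a diffusion, and Brown & Hwang (1982) gave sufficient conditions on the prior. Brown & Han extended the latter conditions to unknown variance.

Maruyama & Strawderman [M-S] (2005) studied minimaxity for the hierarchical family (10) below. With the prior $d\sigma/\sigma$, M-S (2020) proved admissibility among equivariant estimators. M-S (2021) proved admissibility among all estimators when $-1<a<m/2$ and $b>-1/2$, and M-S (2023) treated improper conditional priors down to $a=-2$. These are the closest earlier results. Each concerns a single problem with a single variance.

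For combinations of independent problems, Gutmann (1982) showed that there is no Stein effect when the sample spaces are finite. Berger (1980) and Brown (1980) showed that weighting the component losses by functions of the estimated parameters can change the critical dimension. Here the loss is the usual invariant one, and the effect comes from parameters that are not being estimated. We know of no earlier determination of a critical number in this setting.

### 1.2. *Outline and Contributions.*

All results assume Condition 1. They fall into three parts.

- We show that the prior on $\log\sigma$ can be tapered over a range of length $T$ at a cost in Bayes risk of order $T^{1-q}$, for every $q<2/\omega$. To achieve this we let the conditional prior on $\theta/\sigma$ change slowly with $\sigma$. Admissibility follows when $\sum_i\omega_i<2$.
- We prove an inequality in the opposite direction, with the same critical exponent, for every finite rotation invariant prior. Inadmissibility follows when $\sum_i\omega_i>2$.
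- We show that $\omega\to1$ as $m\to\infty$ for a fixed prior, and that every critical number from 2 upward occurs in the M-S family.

Complex zeros enter for the following reason. A Bayes estimator depends on the marginal function $M_G$ in (4) only through its level sets. A power of $M_G$ would therefore give the same estimator while tilting the prior on $\sigma$, and a superposition of such powers would taper that prior at no cost. However, every marginal is holomorphic on a certain complex domain, and a fractional power branches at each zero. The true cost is determined by how well these branched functions can be approximated by marginals.

The use of noninvariant priors to obtain invariant procedures is familiar in testing; see Kiefer & Schwartz (1965). Our tools from function theory are Hermite's remainder formula (Walsh 1935) and the two-constants theorem (Ransford 1995). The harmonic measure we need also gives the exponent in the extrapolation problem for completely monotone functions solved by H. J. Brown & Grabovsky (2024).

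Section 2 sets up the problem and Section 3 states the results. Section 4 works out an example, and Section 5 contains the proofs.

## 2. Definition and Notation.

Write $\tau=1/\sigma^2$. A single problem has independent observations and loss

$$X\sim N_p(\theta,\tau^{-1}I_p),\qquad W\sim\tau^{-1}\chi^2_m,\qquad \tau\|\delta-\theta\|^2. \tag{1}$$

The hierarchical prior $G_0$ is

$$\theta\mid\nu,\tau\sim N_p(0,\nu\tau^{-1}I_p),\qquad \nu\sim h(\nu)\,d\nu,\qquad \tau\sim d\tau/\tau. \tag{2}$$

In the notation of Brown & Han, $\tau=\eta^2$ and $k=1/2$.

Put $N=(p+m)/2$, $r=\|x\|^2$, $z=r/w$ and $\ell=\log w$. Define

$$\beta(dt)=t^{p/2-2}h(1/t-1)\,dt\ \text{ on }(0,1),\qquad F(z)=\int_0^1(1+tz)^{-N}\beta(dt).$$

Integration over $\theta$ and $\tau$ shows that the marginal density of $(X,W)$ under $G_0$ is proportional to $w^{-p/2-1}F(z)$. The generalized Bayes estimator is

$$\delta(x,w)=(1-\psi(z))\,x,\qquad \psi(z)=\frac{\int t(1+tz)^{-N-1}\beta(dt)}{\int(1+tz)^{-N-1}\beta(dt)}=\frac{-F'(z)}{NF(z)+zF'(z)}. \tag{3}$$

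The *combined problem* consists of $K$ problems of the form (1), each with its own $p_i,m_i,h_i,\theta_i,\tau_i$. For comparison with Stein's setting we also allow $d\ge0$ ordinary observations $Y_j\sim N(\vartheta_j,1)$, with squared error loss for $\vartheta_j$. All components are independent and their losses are added.

The *combined estimator* $\boldsymbol\delta$ applies (3) in each of the $K$ problems and estimates $\vartheta_j$ by $Y_j$. Competing estimators may use all the data in every component. An estimator is admissible if no competitor has risk $R$ that is nowhere larger and somewhere smaller.

For a finite prior $G$ with total mass $|G|$, the *regret* is

$$\Delta(G)=\int R(\cdot,\boldsymbol\delta)\,dG-\inf_{\boldsymbol\delta'}\int R(\cdot,\boldsymbol\delta')\,dG.$$

We use the same symbol in a single problem.

For a measure $G$ on $(\theta,\tau)$ that is invariant under rotations of $\theta$, let

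$$M_G(r,w)=\int\tau^Ne^{-\tau(\|x-\theta\|^2+w)/2}\,G(d\theta,d\tau),\qquad f_G(z,\ell)=w^NM_G(r,w). \tag{4}$$

These definitions extend linearly to signed and complex densities. Finally, let

$$\mathcal Df=Nf-\partial_\ell f+z\,\partial_zf,\qquad \mathcal Lf=N(F\,\partial_zf-F'f)+F'\,\partial_\ell f.$$

**Remark 1 (Relation to Regression):** With $d=0$, the combined problem is the canonical form of $K$ unrelated Gaussian regressions under normalized prediction loss. The prior (2) is then a mixture of $g$-priors, such as those in Liang et al. (2008).

## 3. Main Results.

### 3.1. *Admissibility Theorem.*

Every problem of the form (1)–(2) is assumed to satisfy the following condition.

**CONDITION 1.** *We have $p\ge2$, and $h$ is a probability density on $(0,\infty)$. For some $a$ with $-1<a<m/2-1$, the function $\nu^{a+2}h(\nu)$ has a limit $c_h\in(0,\infty)$ as $\nu\to\infty$.*

Put $A=p/2+a+1$, so that $1<A<N$. The function $F$ is holomorphic on the half-plane $\Pi=\{z:\operatorname{Re}z>-1\}$. On $\Pi$ define

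$$u(z)=\frac2\pi\arcsin\frac{|z+2|-|z|}{2}. \tag{5}$$

This is the harmonic measure of the ray $[0,\infty)$, which is the set of observable values of $z$. It equals 1 on the ray, is harmonic on the rest of $\Pi$, and vanishes on the line $\operatorname{Re}z=-1$.

**DEFINITION 1.** *The index of the problem is*

$$\omega=\max\{u(z):z\in\Pi,\ F(z)=0\},$$

*with $\omega=0$ if $F$ has no zero in $\Pi$.*

We show in Section 5 that the maximum is attained and that $\omega<1$. When $\omega=0$ we read $2/\omega$ as $\infty$.

The first lemma is the standard regret identity (James & Stein 1961; Lemma 4 of Brown & Han) in the coordinates $(z,\ell)$.

**LEMMA 1.** *There is a constant $c_0=c_0(p,m)>0$ such that every nonzero finite rotation invariant prior $G$ satisfies*

$$\Delta(G)=c_0\int_{\mathbb R}e_G(\ell)\,d\ell,\qquad e_G(\ell)=\int_0^\infty\frac{z^{p/2}}{(\mathcal DF)^2}\,\frac{(\mathcal Lf_G)^2}{\mathcal Df_G}\,dz. \tag{6}$$

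**PROPOSITION 1.** *Let $2<q<2/\omega$. There are constants $c,C>0$ and, for all large $T$, finite priors $G_T$ such that*

$$G_T\ge c\,G_0\ \text{ on }\{|\log\tau|\le T\},\qquad |G_T|\le CT,\qquad \Delta(G_T)\le CT^{1-q}. \tag{7}$$

**THEOREM 1.** *Under Condition 1, the combined estimator is admissible if*

$$d+\omega_1+\dots+\omega_K<2.$$

### 3.2. *Necessary Condition for Admissibility.*

The next inequality says that a prior with small regret must spread its marginal over a long range of scales. Here and below, $*$ is convolution in $\ell$.

**PROPOSITION 2.** *Let $\omega>0$ and $q>2/\omega$. There are a kernel $\varphi(\ell)=\operatorname{sech}(c_1\ell)$, a compact interval $I\subset(0,\infty)$ of length one, and a constant $C$ with the following property. For every nonzero finite rotation invariant $G$ and every $z'\in I$, the functions $U=f_G(z',\cdot)*\varphi$ and $V=e_G*\varphi$ satisfy*

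$$|U'(\ell)|\le C\,V(\ell)^{1/q}\,U(\ell)^{1-1/q},\qquad \ell\in\mathbb R. \tag{8}$$

**THEOREM 2.** *Under Condition 1, the combined estimator is inadmissible if*

$$d+\omega_1+\dots+\omega_K>2.$$

**COROLLARY 1.** *Let $d=0$ and assume Condition 1. The combination of any two problems is admissible. The combination of $K$ copies of one problem is admissible if $K<K^*$ and inadmissible if $K>K^*$, where*

$$K^*=\frac2\omega=\frac{\pi}{\max\left\{\arcsin\frac{|z+2|-|z|}{2}:\ \operatorname{Re}z>-1,\ F(z)=0\right\}}, \tag{9}$$

*and $K^*=\infty$ if there is no such zero.*

**Remark 2:** In these theorems an ordinary normal mean counts as 1, an unknown variance counts as $\omega$, and the threshold is Stein's number 2. We do not decide the case $d+\sum_i\omega_i=2$, and we do not treat improper $h$. The proof of Theorem 2 shows that a better estimator exists but gives no formula for it.

**Remark 3:** We do not use the admissibility theorems of Brown & Han. Their Condition 3 fails for (2), because the integral in it is a positive multiple of $\int d\tau/\tau$.

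### 3.3. *Application to a Hierarchical Prior Setting.*

The M-S (2005) priors have

$$h(\nu)\propto\nu^b(1+\nu)^{-a-b-2},\qquad F(z)\propto{}_2F_1(N,A;A+b+1;-z). \tag{10}$$

For $p\ge2$ they satisfy Condition 1 when $b>-1$ and $-1<a<m/2-1$. Within this range, M-S (2005) proved that (3) is minimax if

$$b\ge0\qquad\text{and}\qquad \frac{A}{N-A}\le\frac{2(p-2)}{m+2}. \tag{11}$$

**THEOREM 3.** *Fix $p\ge2$ and $a>-1$, and let $d=0$.*

*(i) Fix a probability density $h$ with the tail in Condition 1. Then $1-\omega=O(m^{-1/2})$ as $m\to\infty$. In particular, for all large $m$, two copies are admissible and three are inadmissible.*

*(ii) For all large $m$ and every integer $K\ge2$, there is a $b\ge0$ for which the prior (10) gives an estimator that is admissible in $K$ copies and inadmissible in $K+1$. If $a<p/2-3$ and $m$ is large, these estimators are also minimax.*

**Remark 4:** By (i), the critical number does not approach its known variance value as $m\to\infty$. It equals 2 for all large $m$, whereas it is infinite when the variances are known.

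## 4. Numerical Analysis.

Figure 5 of Brown & Han includes the estimator with $p=10$, $m=16$, $a=0$, $b=1$ and $k=1/2$. It is minimax by (11), since $6/7<8/9$. Here $N=13$ and $A=6$, and Pfaff's transformation gives

$${}_2F_1(13,6;8;-z)=\frac{P(1+z)}{132\,(1+z)^{11}},\qquad P(x)=x^5+5x^4+14x^3+28x^2+42x+42.$$

The first column of the Routh array of $P$ is $1,\ 5,\ 42/5,\ 8,\ -21/2,\ 42$. It has two sign changes, so $P$ has exactly two zeros with positive real part.

At $x_0=0.1429+1.9636\,i$ we have $|P(x_0)|<0.005$ and $|P'(x_0)|>80$. A quintic has a zero within distance $5|P/P'|$ of any point. The two zeros are therefore within $0.00032$ of $x_0$ and $\bar x_0$.

The function $(|x+1|-|x-1|)/2$ is 1-Lipschitz and equals $0.06474\ldots$ at $x_0$. Its value at the zeros thus lies in $(0.0644,\,0.0651)$. Since $\sin(\pi/49)=0.06407\ldots$ and $\sin(\pi/48)=0.06540\ldots$, formula (9) gives

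$$48<K^*<49,\qquad \omega\approx0.0412.$$

So this estimator is admissible in 48 independent problems and inadmissible in 49. If one ordinary normal mean is added, the corresponding numbers are 24 and 25. If two are added, a single copy already gives an inadmissible combination.

## 5. Proofs.

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $G$, $T$, $n$, $s$ or the running variables.

**LEMMA 2.** *Let $N'>A$. As $|z|\to\infty$, uniformly in $\operatorname{Re}z\ge0$,*

$$z^A\int(1+tz)^{-N'}\beta(dt)\to c_h\,\mathrm B(A,N'-A). \tag{12}$$

*On $[0,\infty)$ we have $F\asymp\mathcal DF\asymp(1+z)^{-A}$ and $|F'|\le C(1+z)^{-A-1}$. The estimator (3) has bounded risk.*

**Proof of Lemma 2:** The finite measure $\beta$ has density asymptotic to $c_ht^{A-1}$ at 0. Fix $t_*>0$ below which the density is at most $2c_ht^{A-1}$. The range $t>t_*$ contributes $O(|z|^{-N'})$ to the integral.

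On the remaining range substitute $t=y/|z|$, and note that $|1+tz|\ge(1+y)/\sqrt2$. Dominated convergence then gives (12), because

$$\int_0^\infty y^{A-1}(1+ye^{i\phi})^{-N'}dy=e^{-iA\phi}\,\mathrm B(A,N'-A),\qquad |\phi|\le\pi/2.$$

The bounds on $[0,\infty)$ follow from $\mathcal DF=N\int(1+tz)^{-N-1}\beta(dt)$ and $|F'|\le NF/(1+z)$. They show that $z\psi$ is bounded. Since $0\le\psi\le1$, we get $\tau\|\delta-X\|^2\le C\tau W$, so the risk is bounded. $\square$

**Proof of Lemma 1:** The marginal density of $(X,W)$ is a constant times $w^{m/2-1}M_G$. Inserting a factor $\tau$ in (4) gives $-2\partial_wM_G$, and inserting $\tau(\theta-x)$ gives $2x\,\partial_rM_G$. Also

$$\partial_rM_G=w^{-N-1}\partial_zf_G,\qquad -\partial_wM_G=w^{-N-1}\mathcal Df_G.$$

Hence the Bayes estimator is $\delta_G=(1+\partial_zf_G/\mathcal Df_G)\,x$, and by (3)

$$\delta_G-\delta=\frac{\mathcal Lf_G}{\mathcal DF\;\mathcal Df_G}\,x.$$

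Completing the square shows that $\Delta(G)$ is a constant times

$$\iint\|\delta_G-\delta\|^2\,(-\partial_wM_G)\,w^{m/2-1}\,dx\,dw.$$

After integration over directions, $dx\,dw$ becomes a constant times $z^{p/2-1}w^{p/2+1}dz\,d\ell$. This gives (6). $\square$

We next record some geometry. The map $v\mapsto\cos v-1$ takes the strip $|\operatorname{Re}v|<\pi$ onto $\mathbb C\setminus(-\infty,-2]$, identifying $v$ with $-v$. For $0\le\alpha<\pi$, let $H_\alpha$ be the image of the line $\operatorname{Re}v=\alpha$, and let $\Omega_\alpha$ be the image of $|\operatorname{Re}v|<\alpha$. Then $H_0=[0,\infty)$. For $\alpha>0$ we orient $H_\alpha$ as the boundary of $\Omega_\alpha$. At $z=\cos(\alpha+iy)-1$,

$$|z|=\cosh y-\cos\alpha,\qquad |z+2|=\cosh y+\cos\alpha,\qquad \operatorname{Re}z+1=\cos\alpha\cosh y. \tag{13}$$

Thus $\Omega_{\pi/2}=\Pi$. For $0<\alpha<\pi/2$, the set $\Omega_\alpha=\{u>1-2\alpha/\pi\}$ is the convex region inside a branch of a hyperbola. By (12), its closure contains only finitely many zeros of $F$. So the maximum in Definition 1 is attained, and $\omega<1$ because $F>0$ on $[0,\infty)$.

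For fixed $\alpha\ne\alpha'$, the product formula for $\cos v-\cos v'$ gives

$$|\zeta-\zeta'|\ge c\,(1+|\zeta|+|\zeta'|),\qquad \zeta\in H_\alpha,\ \zeta'\in H_{\alpha'}. \tag{14}$$

The next lemma approximates a function holomorphic on $\Omega_\alpha$ by marginals of complex priors, and controls the size of those priors. Write $\lambda=\tau\|\theta\|^2$.

**LEMMA 3.** *Fix $0<\alpha<\pi/2<\alpha'<\pi$. Fix $0<\epsilon<1/2$ with $A-2\epsilon>1$, and put $\rho=\min(\epsilon,N-A)/2$. Let $Q_s(z)$ be holomorphic near $\{|s|\le\rho\}\times\overline\Omega_\alpha$. Suppose that $Q_0=0$ and that $|Q_s(z)|\le C|2+z|^{-A+\epsilon/2}$ on this set.*

*Then for each real $n\ge1$ there are functions $\gamma_s(\lambda)$ and $E_s(z)$, holomorphic in $|s|<\rho$ and zero at $s=0$, with the following properties. The density $\tau^{p/2-1-s}\gamma_s(\lambda)$ has $f=e^{s\ell}(Q_s-E_s)$ in (4), and for $\lambda,z\ge0$,*

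$$|\gamma_s(\lambda)|\le Ce^{n(\alpha'-\alpha)}(1+\lambda)^{-A+3\epsilon}, \tag{15}$$

$$|E_s(z)|+(1+z)|E_s'(z)|\le Cn^2e^{-n\alpha}(1+z)^{-A+\epsilon}. \tag{16}$$

**Proof of Lemma 3:** Put $B=A-\epsilon$ and $S(z)=(1+z/2)^{B-1}Q_s(z)$. Then $|S|\le C|2+z|^{-1-\epsilon/2}$ on $\overline\Omega_\alpha$. So $S$ is integrable on $H_\alpha$, and Cauchy's formula holds for it on $\Omega_\alpha$.

*Step 1: approximation on the ray.* The function $\Psi_n(\cos v-1)=\cosh nv$ is holomorphic on $\mathbb C\setminus(-\infty,-2]$. It satisfies $|\Psi_n|\ge\sinh n\alpha$ on $H_\alpha$ and $|\Psi_n|\le\cosh n\alpha'$ on $\overline\Omega_{\alpha'}$. Since $\Psi_n(\cosh y-1)=\cos ny$, on $[0,\infty)$ we have $|\Psi_n|\le1$ and $|\Psi_n'|\le Cn^2/(1+z)$. Following Hermite's formula, define

$$S_n(z)=\frac1{2\pi i}\int_{H_\alpha}\Big(1-\frac{\Psi_n(z)}{\Psi_n(\zeta)}\Big)\frac{S(\zeta)}{\zeta-z}\,d\zeta.$$

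For $z\ge0$,

$$S(z)-S_n(z)=\frac{\Psi_n(z)}{2\pi i}\int_{H_\alpha}\frac{S(\zeta)\,d\zeta}{\Psi_n(\zeta)(\zeta-z)}.$$

By (14), the function $E_s=(1+z/2)^{1-B}(S-S_n)$ satisfies (16).

Again by (14), $|S_n(\zeta)|\le Ce^{n(\alpha'-\alpha)}/|\zeta|$ on $H_{\alpha'}$. As a function of $z$, the integrand defining $S_n$ is holomorphic near $\overline\Omega_{\alpha'}$ and is $O(1/|z|)$ there. Cauchy's formula and Fubini's theorem therefore give, for $z\ge0$,

$$Q_s(z)-E_s(z)=\frac1{2\pi i}\int_{H_{\alpha'}}\frac{(1+z/2)^{1-B}}{1+\kappa z}\,S_n(\zeta)\,\frac{d\zeta}{\zeta},\qquad \kappa=-1/\zeta. \tag{17}$$

*Step 2: each kernel in (17) is a marginal.* Since $\cos\alpha'<0$, formula (13) gives

$$|\kappa|\le\frac1{1+|\cos\alpha'|},\qquad \operatorname{Re}\kappa-|\kappa|^2=|\kappa|^2(-\operatorname{Re}\zeta-1)\ge\tfrac12|\cos\alpha'|\,|\kappa|.$$

For $(t_0,t_1,t_2)$ in the unit simplex put $\tilde\kappa=t_1/2+t_2\kappa$. The function $\operatorname{Re}\kappa-|\kappa|^2$ is concave, so

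$$c\le|1-\tilde\kappa|\le2,\qquad \operatorname{Re}\frac{\tilde\kappa}{1-\tilde\kappa}=\frac{\operatorname{Re}\tilde\kappa-|\tilde\kappa|^2}{|1-\tilde\kappa|^2}\ge c\,(t_1+|\kappa|t_2). \tag{18}$$

Multiplied by $w^{s-N}$, the kernel in (17) becomes

$$w^{-(N-B-s)}\,(w+r/2)^{-(B-1)}\,(w+\kappa r)^{-1}.$$

Write the three factors as gamma integrals, in variables $\tau t_0/2$, $\tau t_1/2$ and $\tau t_2/2$. Then use the Gaussian integral

$$e^{-\tau\tilde\kappa r/2}=\Big(\frac{\tau}{2\pi(1-\tilde\kappa)}\Big)^{p/2}\int\exp\Big\{-\frac{\tau\|x-\theta\|^2}2-\frac{\lambda\tilde\kappa}{2(1-\tilde\kappa)}\Big\}\,d\theta.$$

It follows that the product is the function $M$ in (4) for the density $\tau^{p/2-1-s}\gamma_{s,\kappa}(\lambda)$, where

$$\gamma_{s,\kappa}(\lambda)=\frac{2^{s-N}(2\pi)^{-p/2}}{\Gamma(N-B-s)\Gamma(B-1)}\int\frac{t_0^{N-B-s-1}\,t_1^{B-2}}{(1-\tilde\kappa)^{p/2}}\exp\Big\{-\frac{\lambda\tilde\kappa}{2(1-\tilde\kappa)}\Big\}\,dt_1\,dt_2.$$

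*Step 3: size of the prior.* By (18), the modulus of the last exponential is at most 1. It is also at most

$$C(\lambda t_1)^{-(B-1-\epsilon)}(\lambda|\kappa|t_2)^{-(1-\epsilon)}.$$

With either bound the integral over the simplex converges. Hence

$$|\gamma_{s,\kappa}(\lambda)|\le C\,|\zeta|^{1-\epsilon}(1+\lambda)^{-A+3\epsilon}.$$

Set $\gamma_s=(2\pi i)^{-1}\int_{H_{\alpha'}}\gamma_{s,\kappa}\,S_n(\zeta)\,d\zeta/\zeta$. Since $|\zeta|^{-1-\epsilon}$ is integrable on $H_{\alpha'}$, we obtain (15). These bounds also justify the changes in the order of integration and give holomorphy in $s$. Finally, $S=0$ when $s=0$. $\square$

**Proof of Proposition 1:** Since $q<2/\omega$, we can choose $0<\alpha<\frac\pi2(1-\omega)$ and $\alpha'\in(\frac\pi2,\pi)$ with $q<2\alpha'/(\alpha'-\alpha)$. We can then choose $c_2>0$ such that

$$2\alpha c_2>q-2,\qquad \epsilon_0:=1-(\alpha'-\alpha)c_2>0.$$

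Put $n=c_2\log T$. Take $\epsilon$ as in Lemma 3, small enough that $\epsilon_0(a+1-3\epsilon)\ge4\epsilon q$.

*Step 1: the target.* The prior $G_0$ has density $\tau^{p/2-1}g(\lambda)$, where

$$g(\lambda)=\int(2\pi\nu)^{-p/2}e^{-\lambda/(2\nu)}h(\nu)\,d\nu\ge c\,(1+\lambda)^{-A}.$$

The lower bound comes from $\nu$ of order $1+\lambda$. The tilted prior $\tau^{-s}G_0$ has $f=b_se^{s\ell}F_s(z)$, where

$$b_s=2^{N-s}\Gamma(N-s),\qquad F_s(z)=\int(1+tz)^{s-N}\beta(dt).$$

We would like to replace $F_s$ by $F^{1-s/N}$, because

$$\mathcal L\big(e^{s\ell}F^{1-s/N}\big)=0. \tag{19}$$

By the choice of $\alpha$, $F$ has no zero in a convex neighborhood of $\overline\Omega_\alpha$. So $\log F$ is holomorphic there, and by (12) the function $\log F+A\log(2+z)$ is bounded on $\overline\Omega_\alpha$. Formula (12) with $N'=N-\rho$ also gives $|F_s|\le C|2+z|^{-A}$ on $\overline\Omega_\alpha$. Therefore Lemma 3 applies to

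$$Q_s=b_s\,(F^{1-s/N}-F_s).$$

*Step 2: superposition.* Let $\hat\mu(\xi)=(1-|\xi|)_+(1+e^{-i\xi})$ and

$$\mu(y)=\int\hat\mu(\xi)e^{i\xi y}d\xi=\frac{2(1-\cos y)}{y^2}+\frac{2(1-\cos(y-1))}{(y-1)^2}\asymp\frac1{1+y^2}.$$

Suppose that $Z_s$ is holomorphic and bounded by $Z^*$ on $|s|<\rho$, with $Z_0=0$. For $T\ge2/\rho$, the function $\xi\mapsto Z_{i\xi/T}$ and its first two derivatives are bounded by $CZ^*/T$ on $[-1,1]$. Integrating by parts twice when $|y|\ge1$, we obtain

$$\Big|\int\hat\mu(\xi)\,Z_{i\xi/T}\,e^{i\xi y}\,d\xi\Big|\le CZ^*T^{-1}\mu(y). \tag{20}$$

From now on $s=i\xi/T$. Define

$$G^{(1)}=\mu(-T^{-1}\log\tau)\,G_0=\int\hat\mu(\xi)\,\tau^{-s}G_0\,d\xi.$$

Let $G^{(2)}$ be the signed measure with density

$$g^{(2)}=\tau^{p/2-1}\operatorname{Re}\int\hat\mu(\xi)\,\tau^{-s}\gamma_s(\lambda)\,d\xi.$$

By Lemma 3,

$$f_{G^{(1)}+G^{(2)}}=\operatorname{Re}\int\hat\mu(\xi)\,e^{s\ell}\,(b_sF^{1-s/N}-E_s)\,d\xi.$$

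Apply $\mathcal L$ and use (19), (16), Lemma 2 and (20). This gives

$$|\mathcal Lf_{G^{(1)}+G^{(2)}}|\le CT^{-1}n^2e^{-n\alpha}\,(1+z)^{-2A-1+\epsilon}\,\mu(\ell/T). \tag{21}$$

*Step 3: positivity.* By (15) and (20),

$$|g^{(2)}|\le CT^{-\epsilon_0}\,\tau^{p/2-1}\,\mu(-T^{-1}\log\tau)\,(1+\lambda)^{-A+3\epsilon}.$$

Let $\Lambda=T^{\epsilon_0/(4\epsilon)}$. For large $T$, on the set $\lambda\le\Lambda$, this bound is at most half the density of $G^{(1)}$. Let $G^{(3)}$ have density $2|g^{(2)}|\,1\{\lambda>\Lambda\}$. Its mass satisfies

$$|G^{(3)}|\le CT\Lambda^{-(a+1-3\epsilon)}\le CT^{1-q}.$$

Define $G_T=G^{(1)}+G^{(2)}+G^{(3)}$. Then

$$\tfrac12(G^{(1)}+G^{(3)})\le G_T\le\tfrac32(G^{(1)}+G^{(3)}), \tag{22}$$

which proves the first two claims in (7).

*Step 4: regret.* Restricting the next integral to $1\le y\le2$ and $t\le1/(1+z)$ gives

$$\mathcal Df_{G^{(1)}}=\frac12\iint y^Ne^{-y(1+tz)/2}\,\mu\Big(\frac{\ell-\log y}T\Big)\,dy\,\beta(dt)\ge c\,(1+z)^{-A}\mu(\ell/T). \tag{23}$$

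The map $G\mapsto\mathcal Df_G$ is linear and preserves positivity. So (22) implies

$$\frac{(\mathcal Lf_{G_T})^2}{\mathcal Df_{G_T}}\le4\,\frac{(\mathcal Lf_{G^{(1)}+G^{(2)}})^2}{\mathcal Df_{G^{(1)}}}+4\,\frac{(\mathcal Lf_{G^{(3)}})^2}{\mathcal Df_{G^{(3)}}},$$

where the last term is omitted if $G^{(3)}=0$. Insert this in (6), and use (21), (23) and Lemma 2:

$$\Delta(G_T)\le CT^{-1}n^4e^{-2n\alpha}\int_0^\infty(1+z)^{p/2-A-2+2\epsilon}\,dz+4\Delta(G^{(3)}).$$

The integral is finite, and $n^4e^{-2n\alpha}\le CT^{2-q}$ by the choice of $c_2$. Since $\delta$ has bounded risk, $\Delta(G^{(3)})\le C|G^{(3)}|$. Hence $\Delta(G_T)\le CT^{1-q}$. $\square$

The two parts of the next lemma are forms of the criteria of Blyth (1951) and Stein (1955).

**LEMMA 4.** *Consider the combined problem.*

*(i) If finite priors $G_j$ all exceed a fixed nonzero measure $G_*$ and $\Delta(G_j)\to0$, then $\boldsymbol\delta$ is admissible.*

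*(ii) Suppose there are a parameter point $o$ and a constant $c>0$ such that $\Delta(G)\ge c\,G(\{o\})$ for all finitely supported $G$. Then $\boldsymbol\delta$ is inadmissible.*

**Proof of Lemma 4:** All the sampling distributions have the same null sets.

(i) Suppose that $\boldsymbol\delta'$ dominates $\boldsymbol\delta$. By strict convexity their average $\boldsymbol\delta''$ has strictly smaller risk than $\boldsymbol\delta$ everywhere. Then, for every $j$,

$$\Delta(G_j)\ge\int\{R(\cdot,\boldsymbol\delta)-R(\cdot,\boldsymbol\delta'')\}\,dG_*>0,$$

which is a contradiction.

(ii) Let $R_0=R(\cdot,\boldsymbol\delta)-c\,1_{\{o\}}$. For a finite parameter set $\mathcal S\ni o$ and $\epsilon>0$, consider the estimators whose risk is at most $R_0+\epsilon$ on $\mathcal S$. This class is nonempty. Otherwise convexity of the loss and a separating hyperplane would give a probability $G$ on $\mathcal S$ with $\Delta(G)\le c\,G(\{o\})-\epsilon$.

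The class is convex and bounded in $L^2(P_o)$, and it is closed by Fatou's lemma. Hence it is weakly compact. These classes have the finite intersection property, so some estimator has risk at most $R_0$ everywhere. $\square$

**Proof of Theorem 1:** Choose $q_i\in(2,2/\omega_i)$ for $i\le K$, and set $q_i=2$ for the $d$ ordinary components. The choice can be made so that $\sum_i1/q_i<1$.

In an ordinary component, the prior $G_T=e^{-\vartheta^2/(2T^2)}d\vartheta$ has mass $\sqrt{2\pi}\,T$ and regret $\sqrt{2\pi}\,T/(1+T^2)$. It therefore obeys the mass and regret bounds in (7) with $q=2$.

Let $\mathbf G_j$ be the product of the component priors $G_{T_i}$, with $T_i=j^{1/q_i}$. For large $j$ these products exceed a fixed nonzero measure. The Bayes estimator for a product prior acts componentwise, so

$$\Delta(\mathbf G_j)=\sum_i\Delta(G_{T_i})\prod_{i'\ne i}|G_{T_{i'}}|\le C\,j^{\sum_i1/q_i-1}\to0.$$

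Lemma 4(i) completes the proof. $\square$

**Proof of Proposition 2:** Write $f=f_G$.

*Step 1: choice of the constants.* The convex set $\{u>2/q\}$ contains the point 1 and a zero of $F$. Choose a piecewise smooth loop $\mathcal C$ in this set, based at 1, that avoids 0 and all zeros of $F$. Let it wind once around one zero and around no other. Along $\mathcal C$, the continuous branch of $N^{-1}\log F$ that starts from a real value increases by $iy_0$, for some $y_0>0$. Put

$$Y=y_0+\max_{\mathcal C}|\operatorname{Im}\log F|/N,\qquad c_1=\frac{\pi}{4(Y+3)}.$$

Since $|\cosh(x+iy)|\ge\cosh x\cos y$, the kernel $\varphi$ satisfies

$$|\varphi(\ell+v)|\le\sqrt2\,e^{c_1|\operatorname{Re}v|}\varphi(\ell),\qquad \ell\in\mathbb R,\quad |\operatorname{Im}v|\le Y+3. \tag{24}$$

Also $|\varphi'|\le c_1\varphi$ on $\mathbb R$. So a real shift by $y$ changes $U$ or $V$ by a factor of at most $e^{c_1|y|}$.

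The discs $\mathbb D(t)=\{z:|z/(2+z)|<t/(2+t)\}$ increase to $\Pi$ as $t\to\infty$. For $t>2$ let $J_t=[1/t,t/2]$. Let $u_t$ be the continuous function on $\overline{\mathbb D}(t)$ that equals 1 on $J_t$, vanishes on the boundary circle, and is harmonic in between.

The functions $u_t$ increase with $t$. Their limit is nonnegative and harmonic on $\Pi\setminus[0,\infty)$, with boundary value 1 on $(0,\infty)$. By the maximum principle for bounded harmonic functions, with exceptional boundary points 0 and $\infty$, the limit is at least $u$. Since $\mathcal C$ is compact, we can fix $z_*>2$ with $u_{z_*}>2/q$ on a neighborhood of $\mathcal C$. Put $I=[z_*+1,z_*+2]$ and let $z'\in I$.

*Step 2: a bound on the complex domain.* By rotation invariance, with $\theta^{(1)}$ the first coordinate of $\theta$,

$$M_G(r,w)=\int\tau^Ne^{-\lambda/2}\,e^{-\tau(w+r)/2}\cosh(\tau\theta^{(1)}\sqrt r)\,dG.$$

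For complex $r$ and $w$, the modulus of the integrand does not decrease if $w+r$ and $\sqrt r$ are replaced by their real parts. Note that $(\operatorname{Re}\sqrt r)^2=(|r|+\operatorname{Re}r)/2$. Hence $M_G$ is holomorphic where $\operatorname{Re}(2w+r)>|r|$.

Take $\ell$ real, $w=e^\ell/(2+z)$ and $r=zw$, and write $\zeta=z/(2+z)$. The condition for holomorphy becomes $|\zeta|<1$, which means $z\in\Pi$. For $z\in\overline{\mathbb D}(z')$,

$$\operatorname{Re}(w+r)=\frac{e^\ell(1+\operatorname{Re}\zeta)}2,\qquad \frac{(\operatorname{Re}\sqrt r)^2}{\operatorname{Re}(w+r)}=\frac{|\zeta|+\operatorname{Re}\zeta}{1+\operatorname{Re}\zeta}\le\frac{z'}{1+z'}.$$

For real arguments, $M_G$ is nondecreasing in $r$ when $w+r$ is held fixed. Therefore $|M_G(r,w)|\le M_G(z'w',w')$, where $w'=\operatorname{Re}(w+r)/(1+z')$. In terms of $f$,

$$|f(z,\ell-\log(2+z))|\le Cf(z',\ell+y_z),\qquad z\in\overline{\mathbb D}(z'), \tag{25}$$

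where $y_z$ is real, bounded and independent of $\ell$.

For $z>0$, the smoothed marginal $\tilde f=f*\varphi$ can be written as

$$\tilde f(z,\ell)=\int_{\mathbb R}f(z,y-\log(2+z))\;\varphi(\ell-y+\log(2+z))\,dy.$$

On $\Pi$ we have $|\arg(2+z)|<\pi/2$. By (24) and (25), this formula extends $\tilde f$ holomorphically to $\Pi\times\{|\operatorname{Im}\ell|<Y+1\}$, and

$$|\tilde f(z,\ell)|\le C\,U(\operatorname{Re}\ell),\qquad z\in\overline{\mathbb D}(z'). \tag{26}$$

Cauchy's estimates then give

$$|\mathcal L\tilde f(z,\ell)|\le C\,U(\operatorname{Re}\ell),\qquad z\in\overline{\mathbb D}(z_*),\quad |\operatorname{Im}\ell|\le Y. \tag{27}$$

*Step 3: a bound on the real axis.* For real $\ell$, integration by parts, (26) and $|\partial_\ell\tilde f|\le c_1\tilde f$ give

$$\int_{1/z_*}^{z'}\mathcal D\tilde f\,dz=\big[z\tilde f\,\big]_{1/z_*}^{z'}+\int_{1/z_*}^{z'}\{(N-1)\tilde f-\partial_\ell\tilde f\}\,dz\le C\,U(\ell).$$

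Both $\mathcal D$ and $\mathcal L$ commute with convolution in $\ell$. The weight $z^{p/2}/(\mathcal DF)^2$ in (6) is bounded below on $[1/z_*,z']$. So the Cauchy–Schwarz inequality yields

$$\int_{1/z_*}^{z'}\big(|\mathcal Lf|*\varphi\big)(z,\ell)\,dz\le C\sqrt{U(\ell)V(\ell)}. \tag{28}$$

*Step 4: interpolation.* Fix $\ell$ with $|\operatorname{Im}\ell|\le Y$, and evaluate $U$ and $V$ at $\operatorname{Re}\ell$. Let

$$\Theta(z)=\int_1^z\mathcal L\tilde f(\zeta,\ell)\,d\zeta.$$

By (27), $|\Theta|\le CU$ on $\overline{\mathbb D}(z_*)$. By (24) and (28), $|\Theta|\le C\sqrt{UV}$ on $J_{z_*}$. The two-constants theorem, which is the maximum principle for $\log|\Theta|$, gives

$$|\Theta(z)|\le CU\min\big(1,\sqrt{V/U}\big)^{u_{z_*}(z)}.$$

Since $u_{z_*}>2/q$ near $\mathcal C$, Cauchy's estimate for $\Theta'$ gives

$$|\mathcal L\tilde f(z,\ell)|\le C\,V^{1/q}U^{1-1/q},\qquad z\in\mathcal C. \tag{29}$$

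*Step 5: going around the zero.* Let $z(t)$ travel along the real axis from $z'$ to 1, then around $\mathcal C$, and then back to $z'$. For real $\ell$, put

$$\ell(t)=\ell-iy_0/2+N^{-1}\{\log F(z(t))-\log F(z')\},$$

using the continuous branch of the logarithm. Then $\ell(t)$ runs from $\ell-iy_0/2$ to $\ell+iy_0/2$. It stays within a bounded distance of $\ell$ and satisfies $|\operatorname{Im}\ell(t)|\le Y$. By the definition of $\mathcal L$,

$$\frac{d}{dt}\,\frac{\tilde f(z(t),\ell(t))}{F(z(t))}=\frac{\mathcal L\tilde f(z(t),\ell(t))}{NF(z(t))^2}\,\frac{dz}{dt}.$$

Integrate this identity, using (29) on the loop and (24) and (28) on the two segments. Since $U=\tilde f(z',\cdot)$, we obtain

$$|U(\ell+iy_0/2)-U(\ell-iy_0/2)|\le C\,Z(\ell),\qquad Z=V^{1/q}U^{1-1/q}+\sqrt{UV}. \tag{30}$$

*Step 6: from the difference to the derivative.* The function $U$ is bounded and holomorphic near the strip $|\operatorname{Im}v|\le y_0/2$. Integrating $U(\ell+v)/\sinh^2(\pi v/y_0)$ around this strip gives

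$$\frac{2iy_0^2}{\pi}\,U'(\ell)=\int_{\mathbb R}\frac{U(\ell+y+iy_0/2)-U(\ell+y-iy_0/2)}{\cosh^2(\pi y/y_0)}\,dy.$$

We have $Z(\ell+y)\le e^{c_1|y|}Z(\ell)$ and $c_1<2\pi/y_0$. So (30) implies $|U'|\le CZ$.

Where $V\le U$, this is (8), because $q>2$. Where $V>U$, (8) follows from $|U'|\le c_1U$. $\square$

**Proof of Theorem 2:** An improvement in some of the components is an improvement in the combined problem. We may therefore discard the components with $\omega_i=0$. Choose $q_i>2/\omega_i$ for $i\le K$, and set $q_i=2$ for the ordinary components. The choice can be made so that

$$\epsilon_1:=\sum_i1/q_i-1>0.$$

Let $o$ be the parameter point at which all means are 0 and all precisions are 1. We verify the hypothesis of Lemma 4(ii) for every nonzero finite $G$. The regret is a supremum of linear functionals of $G$, and it is invariant under separate rotations of the $\theta_i$. Averaging $G$ over these rotations therefore does not increase $\Delta(G)$, and it preserves $G(\{o\})$. So we may assume that $G$ is invariant.

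*Step 1: a gradient bound.* Treat the ordinary observations as further coordinates $\ell_{K+1},\dots,\ell_{K+d}$. Let $f(z_1,\dots,z_K,\ell)$ be the joint analogue of (4). That is, $f$ is the integral against $G$ of

$$\prod_{i\le K}(\tau_iw_i)^{N_i}e^{-\tau_i(\|x_i-\theta_i\|^2+w_i)/2}\ \prod_{j\le d}e^{-(\ell_{K+j}-\vartheta_j)^2/2}.$$

For $i\le K$, let $e_i$ be the integral defining $e_G$ in (6), formed from $f$ in the variables $(z_i,\ell_i)$. For $i>K$, let $e_i=(\partial f/\partial\ell_i)^2/f$.

The calculation in Lemma 1 applies to each component of the loss. It shows that $\Delta(G)$ is a positive linear combination of the integrals of the $e_i$, each remaining variable $z_j$ being integrated against $z_j^{p_j/2-1}dz_j$. These weights are bounded below on the intervals $I_j$ of Proposition 2. Hence there is a point $(z_1',\dots,z_K')\in\prod_jI_j$ at which

$$\sum_i\int e_i\,d\ell\le C\Delta(G).$$

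At this point let $U$ and $V_i$ be the convolutions of $f$ and $e_i$ with $\prod_{j\le K}\varphi_j(\ell_j)$, taken in the first $K$ coordinates. Then

$$|\partial_iU|\le C\,V_i^{1/q_i}U^{1-1/q_i},\qquad \sum_i\int V_i\,d\ell\le C\Delta(G). \tag{31}$$

To see the first inequality for $i\le K$, hold all variables except $(z_i,\ell_i)$ fixed. Then $f$ has the form (4) for a finite rotation invariant prior, so Proposition 2 applies. Hölder's inequality carries the bound through the remaining convolutions. For $i>K$, the bound is the Cauchy–Schwarz inequality.

*Step 2: a Hardy inequality.* We use the classical vector field argument. Put

$$\varrho(\ell)=1+\sum_i|\ell_i|^{q_i},\qquad \Phi_i(\ell)=\frac{\epsilon\,\ell_i}{q_i\,\varrho(\ell)},\qquad q_i'=\frac{q_i}{q_i-1}.$$

Direct calculation gives

$$\operatorname{div}\Phi\ge\epsilon\epsilon_1/\varrho,\qquad |\Phi_i|^{q_i'}\le\epsilon^{q_i'}/\varrho.$$

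The function $U$ is integrable because $G$ is finite, and $\nabla U$ is integrable by (31). Integration by parts, (31) and Young's inequality give

$$\epsilon\epsilon_1\int\frac U\varrho\le\sum_i\int|\Phi_i|\,|\partial_iU|\le C\sum_i\int V_i+\Big(\sum_i\epsilon^{q_i'}\Big)\int\frac U\varrho.$$

Each $q_i'$ exceeds 1. For a small fixed $\epsilon$, the last term can therefore be absorbed on the left, and $\int U/\varrho\le C\Delta(G)$.

The atom of $G$ at $o$ contributes at least $c\,G(\{o\})$ to $\int U/\varrho$, uniformly over $\prod_jI_j$. Hence $\Delta(G)\ge c\,G(\{o\})$, and Lemma 4(ii) applies. $\square$

Corollary 1 follows from Theorems 1 and 2, since every index is less than 1.

**Proof of Theorem 3:** (i) The measure $\beta$ does not depend on $m$. As $m\to\infty$,

$$F(\zeta/N)\to\int_0^1e^{-t\zeta}\,\beta(dt)$$

locally uniformly on $\mathbb C$. The limit is entire and of exponential type. If it had no zero, Hadamard's theorem would make it the exponential of a linear function. Then $\beta$ would be a point mass, which it is not.

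By Hurwitz's theorem, $F$ therefore has a zero $z_m=O(1/m)$. Since $(|z+2|-|z|)/2\ge1-|z|$, formula (5) gives

$$1-\omega\le\frac2\pi\arccos(1-|z_m|)=O(m^{-1/2}).$$

For large $m$ we have $2/3<\omega<1$, and Corollary 1 applies.

(ii) Fix $m$ so large that $b_1=m/2-a-2$ is positive and the index at $b=0$ exceeds $2/3$. At $b=b_1$ we have $A+b+1=N$. Then $F\propto(1+z)^{-A}$, so the index is 0.

We claim that the index is continuous in $b\in[0,b_1]$. Normalize $\beta$ as $t^{A-1}(1-t)^b\,dt$. Then $F$ is jointly continuous in $(b,z)$, and the convergence in (12) is uniform in $b$. For each $\epsilon>0$, the zeros with $u\ge\epsilon$ therefore stay in a fixed compact subset of $\Pi$. This gives upper semicontinuity, and Hurwitz's theorem gives lower semicontinuity.

By the intermediate value theorem, for each $K\ge2$ some $b\in[0,b_1]$ has

$$\frac2{K+1}<\omega<\frac2K.$$

Corollary 1 now gives the first claim. Finally, $A/(N-A)=(p+2a+2)/(m-2a-2)$, so (11) holds for large $m$ when $a<p/2-3$. $\square$
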